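# Beyond the ln N Bound of Exponentiated Gradient in On-line Regression

Claude

*Autonomous unpublished manuscript*

In this paper we sharpen the regression bound of the Exponentiated Gradient algorithm. Consider $T$ trials, $N$ inputs in $[0,R]$, and a convex loss whose derivative at the master's predictions is at most $Z$ in absolute value. Cesa-Bianchi bounded the regret against any convex combination of the inputs by $RZ\sqrt{(T/2)\ln N}$. Under the same assumptions, we give a deterministic algorithm for which $N$ is replaced by $1+N\delta+N/\sqrt T$, at the price of an additive term $20RZ\sqrt T$. Here $\delta\in[0,1]$ is the normalized mean squared distance between the predictions of the algorithm and those of the combination. For a fixed strongly convex loss and $N/\sqrt T\to\infty$, the leading term becomes $RZ\sqrt{(T/2)\ln(N/\sqrt T)}$. For the square loss with curvature $\mu\le Z/(2R)$ and $T$ not too small, a version tuned to $\mu$ is minimax within a constant factor in every dimension. Its leading constant is exact both when $N\gg\sqrt T\gg\sqrt{\ln N}$ and when $1\ll N\ll\sqrt T$. This version solves two convex programs in $N$ variables per trial. Finally, we apply the analysis to logistic regression with the entropic loss.

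## 1. INTRODUCTION

We view on-line regression as a repeated game between a master predictor and an environment. In each trial the master chooses a convex combination of $N$ input variables. The environment then reveals the values of the inputs and an outcome, and the master is charged a loss. The trials may be generated in any way. The master is judged by its *regret*, the excess of its cumulative loss over that of a reference predictor using a fixed convex combination.

The standard algorithm for this game is the Exponentiated Gradient (EG) algorithm of Kivinen and Warmuth [12]. Cesa-Bianchi [4, Theorem 3] proved that, for every convex loss, its regret is at most
$$RZ\sqrt{(T/2)\ln N},\tag{1}$$
where $R$ bounds the inputs and $Z$ bounds the derivative of the loss. For the absolute loss, the constant in (1) is asymptotically optimal [5]. Recent work has removed the need to know $T$ at the cost of a factor $1+o(1)$ (see the discussion in [3]). Hence the leading term can be lowered only by a bound that is sensitive to the loss or to the trial sequence.

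Several such bounds are known. Quantile bounds [13] reduce $\ln N$ when the reference weights are spread over many inputs. For strongly convex losses, the Online Newton Step of Hazan, Agarwal, and Kale [11] has regret $O(N\ln T)$. The algorithms in [7, 8] adapt to curvature without being told of it. For a general reference predictor, these bounds improve on (1) only when $N$ is below $\sqrt T$.

The closest earlier work is that of Gerchinovitz and Yu [9]. For the square loss on $\ell_1$-balls they found a change of regime at $N\approx\sqrt T$. Above it, the minimax regret has order $\sqrt{T\ln(1+N/\sqrt T)}$, which parallels Tsybakov's rate for convex aggregation in the batch model [16]. Their bounds leave the constant undetermined. Their rate-optimal predictor aggregates over a grid with exponentially many points, while their efficient predictors retain $\ln N$.

In this paper we combine EG with a Newton-type update, weakening the entropic regularization of each input whose weight has ever been large. In Section 3 we prove our main result, Theorem 6. It assumes only convexity, and replaces $N$ in (1) by a quantity that can be as small as $1+N/\sqrt T$, up to an additive $O(RZ\sqrt T)$. Section 3.1 derives worst-case bounds for losses with curvature. Section 3.2 shows that, for the square loss and under the conditions stated there, the leading constants are optimal and EG with a fixed learning rate cannot remove $\ln N$. Section 4 treats nonlinear regression, and Section 5 discusses extensions and limitations.

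## 2. THE PREDICTION GAME

Fix $N\ge2$ and let $\Delta$ be the probability simplex in $\mathbb R^N$. In trial $t$ the master chooses $p_t\in\Delta$, receives $x_t\in[0,R]^N$, and predicts $\hat y_t=p_t\cdot x_t$. It then observes a real outcome $y_t$ and incurs loss $L(y_t,\hat y_t)$. We assume that $L(y,\cdot)$ is convex. We write $L'$ for its derivative, or for a subgradient if it has none. The cumulative losses of a master $A$ and of reference weights $u\in\Delta$ are $L_T(A)$ and $L_T(u)$.

Let $z_t=L'(y_t,\hat y_t)$ and $g_t=z_t\,(x_t-\tfrac R2\mathbf 1)$. Then
$$L(y_t,\hat y_t)-L(y_t,u\cdot x_t)\le z_t(\hat y_t-u\cdot x_t)=g_t\cdot(p_t-u),\qquad \|g_t\|_\infty\le \tfrac R2|z_t|.\tag{2}$$
EG starts from uniform weights and sets $p_{t+1,i}\propto p_{t,i}e^{-\eta g_{t,i}}$. Summing [4, Lemma 2] over the trials gives
$$\sum_t g_t\cdot(p_t-u)\le\frac{\ln N}{\eta}+\frac\eta2\sum_t\|g_t\|_\infty^2,\tag{3}$$
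from which (1) follows.

We now describe our algorithm, which we call NEG (Newton–EG). It uses a curvature parameter $\beta>0$, a learning rate $\eta>0$, a threshold $\tau\in[1/N,1]$, and a tolerance $\gamma\in(0,1]$. Define the decreasing function
$$h(r)=\begin{cases}1/(\eta r),&0<r\le\tau,\\ \tau/(\eta r^2),&r>\tau.\end{cases}$$
This is the second derivative of an entropic regularizer below $\tau$, and of a logarithmic barrier above $\tau$.

A coordinate is *light* until its weight first reaches or exceeds $\tau$, and *heavy* from then on. Its *record* $M_i$ is $0$ while it is light, and is its largest weight so far once it is heavy. For a positive semidefinite matrix $Q$, put
$$d_M(u,p)=\int_p^u(u-r)\,h(\max\{r,M\})\,dr,$$
$$D_Q(u,p)=\sum_i d_{M_i}(u_i,p_i)+\tfrac12(u-p)^\top Q(u-p).$$
The operation $\mathrm{Move}(c,Q)$ replaces the current weights $p$ by the minimizer over $u\in\Delta$ of $c\cdot u+D_Q(u,p)$, and then updates the records.

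NEG starts with uniform weights and $Q_0=0$. On receiving $g_t$ it performs three steps.

1. Set $A_t=Q_{t-1}+\beta g_tg_t^\top$. Apply $\mathrm{Move}(g_t,A_t)$, which takes $p_t$ to $p_t'$.

2. Using the current records, set
$$K_t=\operatorname{diag}(\eta M_i^2/\tau),\qquad \rho_t=(I+A_tK_t)^{-1}g_t,\qquad Q_t=A_t-(1-\gamma)\beta\rho_t\rho_t^\top.$$

3. Call the trial *regular* if $\eta|\rho_{t,i}|\le\gamma$ for every light $i$. Set $c_{t,i}=\eta\rho_{t,i}^2/(2(1-\gamma))$ if the trial is regular and $i$ is light, and $c_{t,i}=0$ otherwise. Apply $\mathrm{Move}(c_t,Q_t)$, which takes $p_t'$ to $p_{t+1}$.

The vector $\rho_t$ is the part of the gradient left unexplained by a ridge regression on the heavy coordinates. The light coordinates are charged only for this part. The subtraction in step 2 keeps the total charge under control while the heavy set grows.

Given $\beta$ and a bound $V>0$ on $\sum_t\|g_t\|_\infty^2$, let $\nu=N/(\beta\sqrt V)$. We write NEG$(\beta,V)$ for the algorithm tuned as follows.

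* If $\nu<1$, take $\gamma=1$, $\tau=1/N$, and $\eta=\beta/N$. All coordinates are then heavy from the start, so $c_t=0$.
* If $\nu\ge1$, let $\lambda=4+\ln\nu$ and take $\gamma=1/\lambda$, $\eta=\sqrt{2\lambda/V}$, and $\tau=\lambda^7\eta/\beta$. If this gives $\tau>1$, run plain EG with rate $\eta$ instead.

Several ingredients are borrowed. The quadratic term comes from [11]. Corrections of the type $c_t$ come from second-order bounds for expert advice [6, 7]. Weakening a logarithmic barrier to obtain negative regret is an idea of Agarwal et al. [1], which Luo, Wei, and Zheng [14] combined with Newton steps. In those works it is triggered by small weights, and here by large ones. The potentials in Lemma 2 are of the running-maximum type introduced by Azéma and Yor [2].

## 3. LINEAR REGRESSION

Our bounds are expressed through the increasing function
$$\Psi(\nu)=\begin{cases}\dfrac\nu2\big(3+\ln(1+\nu^{-2})\big),&0<\nu<1,\\[2mm] \sqrt{2\lambda}\,\Big(1+\dfrac{5\ln\lambda}{\lambda}\Big)\quad\text{with }\lambda=4+\ln\nu,&\nu\ge1.\end{cases}$$
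As $\nu\to\infty$ we have $\Psi(\nu)\sim\sqrt{2\ln\nu}$. Since $\ln\lambda/\sqrt\lambda\le2/e$, we also have, for all $\nu$,
$$\Psi(\nu)\le\sqrt{2\ln(1+\nu)}+9.\tag{4}$$

The function $D_Q$ is a Bregman divergence. Its derivative in a light coordinate tends to $-\infty$ at $0$, so light weights remain positive. The first-order condition for a move therefore gives the usual three-point inequality.

**Fact 1.** *If $\mathrm{Move}(c,Q)$ takes $p$ to $p'$, then for all $u\in\Delta$,*
$$c\cdot(p'-u)\le D_Q(u,p)-D_Q(u,p')-D_Q(p',p),$$
*where the records are those in force at the start of the move.*

We first sum the separable part of $D_Q(u,p)-D_Q(u,p')$. In terms of the final records, let
$$\Xi=\sum_{i\text{ heavy}}\big(1+2\ln(M_i/\tau)\big).$$

**Lemma 2.** *For $u\in\Delta$, let $\Gamma(u)$ be the sum of $d_{M_i}(u_i,p_i)-d_{M_i}(u_i,p_i')$ over all coordinates and all moves $p\to p'$. Then*
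$$\Gamma(u)\le\frac{\ln(N\tau)+2}{\eta}-\frac{\tau}{2\eta}\,\Xi.$$

*Proof.* Fix a coordinate and drop its index. A move contributes $\int_p^{p'}(u-r)h(\max\{r,M\})\,dr$. Let $J(0)=0$, and for $M\ge\tau$ let
$$J(M)=\int_0^Mr\,(h(r)-h(M))\,dr=\frac{\tau}{2\eta}\Big(1+2\ln\frac M\tau\Big).$$
Define
$$F(p,M)=\int_p^\infty h(\max\{r,M\})\,dr,\qquad H(p,M)=J(M)+\int_0^pr\,h(\max\{r,M\})\,dr.$$
The contribution of the move is the decrease of $uF+H$ with $M$ held fixed.

When $p\ge M$, we have $F=\int_p^\infty h(r)\,dr$ and $H=\int_0^prh(r)\,dr$, and neither depends on $M$. Updating a record therefore leaves $uF+H$ unchanged, and the contributions telescope. Initially $F=(\ln(N\tau)+1)/\eta$ and $H=1/(N\eta)$. At the end $F\ge0$ and $H\ge J(M)$. Now sum over the coordinates. ∎

The next lemma describes step 2. Let $\ell_t=\beta\,g_t^\top K_t\rho_t$.

**Lemma 3.** *Step 2 is well defined, $Q_t\succeq0$, and $\ell_t\ge0$. If $\sum_t\|g_t\|_\infty^2\le V$, then for every $i$ and $t$,*
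$$(1-\gamma)\sum_{t'}\rho_{t',i}^2\le V,\qquad|\rho_{t,i}-g_{t,i}|\le\sqrt{V\ell_t}.\tag{5}$$
*Moreover, in terms of the final records,*
$$\gamma\sum_t\ell_t\le\sum_i\ln\big(1+\beta V\eta M_i^2/\tau\big).\tag{6}$$

*Proof.* In Appendix A. ∎

It remains to bound the terms of Fact 1 that do not telescope. Put
$$E_t=\big[g_t\cdot(p_t-p_t')-D_{A_t}(p_t',p_t)\big]-\big[c_t\cdot p_{t+1}+D_{Q_t}(p_{t+1},p_t')\big],$$
where each divergence uses the records of its own move.

**Lemma 4.** *Suppose that $\gamma\le1/2$ or that no coordinate is light. Then $E_t\le\ell_t/(2\beta)$ in a regular trial, and $E_t\le1/(2\beta)$ in every trial.*

*Proof.* Drop the index $t$, and write $p''=p_{t+1}$ and $v=p'-p$. The second bracket is nonnegative. As $A\succeq\beta gg^\top$, the first is at most $-g\cdot v-\frac\beta2(g\cdot v)^2\le1/(2\beta)$. This proves the second claim.

Now let the trial be regular. From $g=\rho+AK\rho$, completing the square gives
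$$-g\cdot v-\tfrac12v^\top Av\le-\rho\cdot v+\tfrac12\rho^\top KAK\rho.\tag{7}$$
We treat $-\rho\cdot v$ one coordinate at a time, classifying the coordinates as they stand after step 1.

Let $i$ be heavy. Its updated record is at least $p_i$, $p_i'$, and its old record. So its divergence in step 1 is at least $v_i^2/(2K_{ii})$, and
$$-\rho_iv_i-v_i^2/(2K_{ii})\le K_{ii}\rho_i^2/2.$$
Together with the last term of (7), these contributions add up to $\frac12\rho^\top K(I+AK)\rho=\ell/(2\beta)$.

Let $i$ be light, and put $s=\eta\rho_i\in[-\gamma,\gamma]$. Both $p_i$ and $p_i'$ are below $\tau$, so
$$\eta\,d_0(p_i',p_i)=p_i'\ln(p_i'/p_i)-p_i'+p_i.$$
Maximizing the resulting expression over $p_i>0$ gives
$$-\rho_iv_i-d_0(p_i',p_i)\le\frac{p_i'}\eta\big(-s-\ln(1-s)\big).\tag{8}$$
The convex function $r\mapsto c_ir+d_0(r,p_i')$ is minimized at $r=p_i'e^{-\eta c_i}<\tau$. Hence
$$c_ip_i''+d_0(p_i'',p_i')\ge\frac{p_i'}\eta\big(1-e^{-\eta c_i}\big).\tag{9}$$
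Let $\alpha=\gamma/(1-\gamma)\le1$, so that $\eta c_i=(1+\alpha)s^2/2$. Then
$$-s-\ln(1-s)\le\frac{s^2}2\Big(1+\frac{2\alpha}3\Big)\le\frac{s^2}2\Big(1+\alpha-\frac{\alpha^2}4\Big)\le\eta c_i-\frac{(\eta c_i)^2}2\le1-e^{-\eta c_i}.$$
Thus (9) offsets (8), and the light coordinates contribute at most zero. ∎

We can now bound the linearized regret of NEG. The vectors $g_t$ may be arbitrary and may depend on the weights.

**Theorem 5.** *Let $\beta>0$ and $\sum_{t=1}^T\|g_t\|_\infty^2\le V$. For every $u\in\Delta$, the weights of* NEG$(\beta,V)$ *satisfy*
$$\sum_{t=1}^T\Big[g_t\cdot(p_t-u)-\frac\beta2\big(g_t\cdot(p_t-u)\big)^2\Big]\le\sqrt V\;\Psi\Big(\frac N{\beta\sqrt V}\Big).$$

*Proof.* Call the left-hand side $S$, and suppose for now that $\tau\le1$. Apply Fact 1 to both moves of every trial and sum. We have $Q_0=0$, $A_t-Q_{t-1}=\beta g_tg_t^\top$, and $0\preceq Q_t\preceq A_t$. So the quadratic terms involving $u$ add up to at most $\frac\beta2\sum_t(g_t\cdot(p_t-u))^2$. Therefore
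$$S\le\Gamma(u)+\sum_tc_t\cdot u+\sum_tE_t.\tag{10}$$

Let $\nu<1$. Every trial is regular, $c_t=0$, and $\eta/\tau=\beta$. Lemma 2 gives
$$\Gamma(u)\le\frac{3N}{2\beta}-\frac1\beta\sum_i\ln(NM_i).$$
Lemma 4 and (6), together with $NM_i\ge1$, give
$$\sum_tE_t\le\frac1{2\beta}\sum_i\ln(1+\beta^2VM_i^2)\le\frac N{2\beta}\ln(1+\nu^{-2})+\frac1\beta\sum_i\ln(NM_i).$$
The records cancel. Since $N/\beta=\nu\sqrt V$, the claim follows.

Let $\nu\ge1$. Then $\lambda\ge4$ and $N\tau=\nu\lambda^7\sqrt{2\lambda}>1$. In an irregular trial, (5) implies $\gamma<\eta(\|g_t\|_\infty+\sqrt{V\ell_t})$. Squaring gives
$$1\le4\lambda^3\big(\|g_t\|_\infty^2/V+\ell_t\big).$$
By Lemma 4, every trial, regular or not, therefore satisfies
$$E_t\le\frac{2\lambda^3}\beta\big(\|g_t\|_\infty^2/V+\ell_t\big).$$
Also $\beta V\eta M_i^2/\tau=2\lambda^8(M_i/\tau)^2$, so (6) gives $\sum_t\ell_t\le\lambda\ln(1+2\lambda^8)\,\Xi$. Since $4\ln(1+2\lambda^8)\le\lambda^3$ for $\lambda\ge4$, and $\lambda^7/\beta=\tau/\eta\le1/\eta$, we obtain
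$$\sum_tE_t\le\frac{2\lambda^3}\beta+\frac{\lambda^7}{2\beta}\,\Xi\le\frac1{128\,\eta}+\frac\tau{2\eta}\,\Xi.$$
The last term is cancelled by Lemma 2, however many coordinates have become heavy. By (5),
$$\sum_tc_t\cdot u\le\frac{\eta V}{2(1-\gamma)^2}=\frac{\lambda^3}{\eta(\lambda-1)^2}\le\frac{\lambda+3.2}\eta.$$
Substituting in (10), and using $\ln(N\tau)=\lambda-4+7.5\ln\lambda+\frac12\ln2$, we get
$$S\le\frac{\ln(N\tau)+\lambda+5.3}\eta\le\frac{2\lambda+10\ln\lambda}\eta=\sqrt V\,\Psi(\nu).\tag{11}$$

Finally, if $\tau>1$ the algorithm is EG. Then (3) gives $S\le(\ln N+\lambda)/\eta$, so (11) holds again. ∎

We next remove the parameter $\beta$, using the method of multiple learning rates of van Erven and Koolen [8]. Let $G=RZ/2$. For each integer $j\ge0$ with $2^j\le\sqrt T/4$, put
$$\beta_j=\frac{2^j}{G\sqrt T},\qquad V_j=(1+4\beta_jG)^2G^2T,\qquad\pi_{1,j}=\frac1{(j+1)(j+2)}.$$
Algorithm ANEG (adaptive NEG) runs one copy of NEG$(\beta_j/2,V_j)$ for each $j$. If the copies propose weights $p_t^j$, it uses
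$$p_t=\frac{\sum_j\pi_{t,j}\beta_jp_t^j}{\sum_j\pi_{t,j}\beta_j}.$$
With $r_t^j=g_t\cdot(p_t-p_t^j)$, it sets $\pi_{t+1,j}=\pi_{t,j}(1+\beta_jr_t^j)$ and passes the vector $g_t^j=(1-2\beta_jr_t^j)g_t$ to copy $j$. For $T<16$ it uses uniform weights throughout.

**Theorem 6.** *Let $L(y,\cdot)$ be convex for every $y$. Consider any sequence of $T$ trials with $x_t\in[0,R]^N$ and $|L'(y_t,\hat y_t)|\le Z$, where* ANEG *is given $R$, $Z$, and $T$. For $u\in\Delta$ let*
$$\delta=\frac1{R^2T}\sum_{t=1}^T(\hat y_t-u\cdot x_t)^2\in[0,1].$$
*Then*
$$L_T(\mathrm{ANEG})-L_T(u)\le\sum_tg_t\cdot(p_t-u)\le RZ\sqrt{\frac T2\ln\Big(1+N\delta+\frac N{\sqrt T}\Big)}+20RZ\sqrt T.$$

*Proof.* The first inequality is (2). Let $r_t=g_t\cdot(p_t-u)$, $n=N(\delta+T^{-1/2})$, and $l=\sqrt{\ln(3+n)}>1$. Since $l\le\sqrt{\ln(1+n)}+\sqrt{\ln3}$, it suffices to prove
$$\sum_tr_t\le G\sqrt T\,(\sqrt2\,l+38).\tag{12}$$
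If $T<16$ or $T<l^2/2$, this follows from $r_t\le2G$. Assume that neither holds.

We have $|\beta_jr_t^j|\le2\beta_jG\le1/2$, and the choice of $p_t$ gives $\sum_j\pi_{t,j}\beta_jr_t^j=0$. So the $\pi_{t,j}$ stay positive and their sum stays below $1$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
$$\sum_t\big[r_t^j-\beta_j(r_t^j)^2\big]\le\frac{\ln((j+1)(j+2))}{\beta_j}\le G\sqrt T.$$
Next, $r_t-r_t^j=g_t\cdot(p_t^j-u)$ and $0\le1-2\beta_jr_t^j\le1+4\beta_jG\le2$. Hence
$$\begin{aligned}\big[r_t-\beta_jr_t^2\big]-\big[r_t^j-\beta_j(r_t^j)^2\big]&=g_t^j\cdot(p_t^j-u)-\beta_j(r_t-r_t^j)^2\\&\le g_t^j\cdot(p_t^j-u)-\frac{\beta_j}4\big(g_t^j\cdot(p_t^j-u)\big)^2.\end{aligned}$$
As $\sum_t\|g_t^j\|_\infty^2\le V_j$, Theorem 5 bounds the sum of the right-hand sides by $\sqrt{V_j}\,\Psi(2N/2^j)$. Also $\sum_tr_t^2\le4G^2T\delta$. Given a real $s\in[1,\sqrt T/4]$, choose $j$ with $s/2<2^j\le s$. We obtain
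$$\sum_tr_t\le G\sqrt T\Big[\Big(1+\frac{4s}{\sqrt T}\Big)\Psi\Big(\frac{4N}s\Big)+4s\delta+1\Big].\tag{13}$$

Take $s=\max\{1,N/(4nl)\}$. Then $4s/\sqrt T\le\min\{1,6/l\}$, $4s\delta\le4$, and $4N/s\le16nl$. Since $\ln(1+16nl)\le l^2+3l$, inequality (4) gives $\Psi(4N/s)\le\sqrt2\,l+12$. The bracket in (13) is thus at most $\sqrt2\,l+6\sqrt2+24+5$, which proves (12). ∎

Even for $\delta=1$, Theorem 6 recovers (1) up to $O(RZ\sqrt T)$, which is of lower order as $N\to\infty$. Unlike a quantile bound, it can improve on (1) when $u$ is sparse. It is enough that the master's predictions be close to those of $u$.

### 3.1. Bounds for Losses with Curvature

If the loss has curvature, a large $\delta$ leaves slack in (2). This turns the preceding results into worst-case bounds.

**Corollary 7.** *Let $x_t\in[0,R]^N$ and $|L'(y_t,\hat y_t)|\le Z$ for all $t$, and let $u\in\Delta$.*

*(a) Suppose that each $L(y_t,\cdot)$ is $\mu$-strongly convex on $[0,R]$. Then* NEG$(\mu/Z^2,\,R^2Z^2T/4)$ *satisfies*
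$$L_T(\mathrm{NEG})-L_T(u)\le\frac{RZ\sqrt T}2\,\Psi(\nu),\qquad\nu=\frac{2NZ}{\mu R\sqrt T}.\tag{14}$$

*(b) Suppose that, for some $\kappa>0$ and $q\ge2$, and for all $t$ and all $v,w\in[0,R]$,*
$$L(y_t,w)\ge L(y_t,v)+L'(y_t,v)(w-v)+\kappa|w-v|^q.$$
*Then* ANEG*, which is given neither $\kappa$ nor $q$, satisfies*
$$L_T(\mathrm{ANEG})-L_T(u)\le RZ\sqrt{\frac T2\ln\Big(1+\frac N{T^{1/q}}\Big)}+C\sqrt T,$$
*where $C$ depends only on $R$, $Z$, $\kappa$, and $q$.*

*Proof.* In (a), the slack in (2) is at least
$$\frac\mu2(\hat y_t-u\cdot x_t)^2\ge\frac\mu{2Z^2}\big(g_t\cdot(p_t-u)\big)^2,$$
so Theorem 5 applies.

In (b), write $\delta=\xi T^{-1/q}$. By Jensen's inequality, the total slack is at least $\kappa R^q\xi^{q/2}\sqrt T$. Moreover,
$$1+N\delta+N/\sqrt T\le(1+\xi)(1+NT^{-1/q}).$$
Theorem 6 then gives the claim with the finite constant
$$C=20RZ+\sup_{\xi\ge0}\Big(RZ\sqrt{\tfrac12\ln(1+\xi)}-\kappa R^q\xi^{q/2}\Big).\qquad∎$$

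To compare (14) with earlier bounds, fix $R$, $Z$, and $\mu$. If $N=T^\alpha$ with $\alpha>1/2$, then (14) is asymptotically (1) multiplied by $\sqrt{1-1/(2\alpha)}$. If $N$ is of order $\sqrt T$, then (14) is $O(\sqrt T)$. In that case (1) is of order $\sqrt{T\ln T}$, and the bound of [11] is of order $\sqrt T\ln T$.

### 3.2. Square Loss Lower Bounds

Let $L(y,v)=\frac\mu2(y-v)^2$. Let $\mathcal R$ be the minimax regret over deterministic masters that predict in $[0,R]$, possibly as a nonlinear function of $x_t$. The environment must satisfy $x_t\in[0,R]^N$ and, as in [4], $|L'(y_t,\hat y_t)|\le Z$. Put $b=\mu R/(2Z)$, so that $\nu=N/(b\sqrt T)$.

Write $x_t=\frac R2(\mathbf 1+a_t)$ and $\hat y_t=\frac R2(1+v_t)$. Our environments choose signs $\varepsilon_t$ and set $y_t=\hat y_t+\varepsilon_tZ/\mu$. The regret against $u$ is then $RZ/2$ times
$$\sum_t\Big[\varepsilon_t(u\cdot a_t-v_t)-\frac b2(u\cdot a_t-v_t)^2\Big].\tag{15}$$

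**Lemma 8.** *Let $T^{-1/2}\le b\le1/4$. Then*
$$\mathcal R\ge\frac{(N-1)Z^2}{2\mu}\ln\Big(1+\frac{\nu^{-2}}{40+\ln(1+\nu^{-2})}\Big).\tag{16}$$
*If $\nu\ge2$, let $T\theta$ be the expected maximum of $m=\lfloor\nu/2\rfloor$ independent sums of $T$ fair signs. Then also*
$$\mathcal R\ge\frac{RZ}2\big(T\theta(1-b\theta)-\sqrt T\big).\tag{17}$$

*Proof.* In Appendix B. ∎

**Theorem 9.** *Let $T^{-1/2}\le\mu R/(2Z)\le1/4$.*

*(a) If $\nu\to\infty$ and $T/\ln\nu\to\infty$, then $\mathcal R=(1+o(1))\,RZ\sqrt{(T/2)\ln\nu}$.*

*(b) If $\nu\to0$ and $N\to\infty$, then $\mathcal R=(1+o(1))\,(NZ^2/\mu)\ln(1/\nu)$.*

*(c) If $T\ge\ln N$, then $\mathcal R$ is within a universal constant factor of the right-hand side of (14).*

*In all three cases* NEG *attains the stated upper bound.*

*Proof.* The upper bounds are (14). For the lower bounds we use two standard consequences of binomial tail estimates (see, e.g., [15]). First, $T\theta\sim\sqrt{2T\ln m}$ when $m\to\infty$ and $T/\ln m\to\infty$. Second, $T\theta\ge c\sqrt{T\ln m}$ for a universal $c>0$ whenever $T\ge\ln m$.

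In (a) we have $\theta\to0$, and (17) gives the claim. Part (b) follows from (16).

For (c), note that $m\le N$ and $b\theta\le1/4$. So (17) suffices when $\nu$ exceeds a universal constant $\nu_0$. For $\nu\le\nu_0$, the right-hand side of (16) is at least
$$\frac{RZ\sqrt T}2\cdot\frac\nu4\ln\Big(1+\frac{\nu^{-2}}{40+\ln(1+\nu^{-2})}\Big).$$
The ratio of this quantity to (14) depends only on $\nu$ and tends to $1/2$ as $\nu\to0$. It is therefore bounded away from zero on $(0,\nu_0]$. ∎

A better analysis of EG could not have given (14).

**Proposition 10.** *Let $b\le1/4$, let $N\ge4$ be even, and let $T\ge\ln N$. In the game above, EG with any fixed learning rate has worst-case regret at least $cRZ\sqrt{T\ln N}$, for a universal $c>0$.*

*Proof.* Let $\eta'=\eta RZ/2$. We use two environments.

First take $a_t=u=(1,0,\dots,0)$ and $\varepsilon_t=1$. Then $v_t\le1/2$ as long as $t-1\le\ln(N-1)/\eta'$. So (15) is at least $\frac7{16}\min\{T,\ln(N-1)/\eta'\}$.

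Next let $a_t$ be a fixed vector with half its entries $1$ and half $-1$. Let $u$ be uniform, and let the signs $\varepsilon_t$ alternate, starting from $+1$. Then $v_t$ alternates between $0$ and $\tanh\eta'$. So (15) is at least $\frac78\lfloor T/2\rfloor\tanh\eta'$.

Use the first environment if $\eta'\le\sqrt{(\ln N)/T}$, and the second otherwise. ∎

## 4. NONLINEAR REGRESSION

Now let both predictors apply a transfer function $\phi$, and write $f_t(v)=L(y_t,\phi(v))\ge0$. Suppose that the reference predictor has total loss at most a known $L^*$. If $f_t''\ge0$ and $(f_t')^2\le af_t$, then [4, Corollary 9] bounds the regret of EG with leading term $R\sqrt{(aL^*/2)\ln N}$. When $f_t$ also has positive curvature and bounded slope, this term can be reduced. We run NEG with $z_t=f_t'(p_t\cdot x_t)$.

**Theorem 11.** *Let $x_t\in[0,R]^N$. Suppose that on $[0,R]$ we have $f_t''\ge\mu>0$, $|f_t'|\le Z$, and $(f_t')^2\le af_t$. Put $B(V)=\sqrt V\,\Psi\big(NZ^2/(\mu\sqrt V)\big)$, and choose $V$ so that*
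$$V\ge\frac{R^2}4\big(Z^2+aL^*+aB(V)\big).\tag{18}$$
*Then* NEG$(\mu/Z^2,V)$ *has regret at most $B(V)$ against every $u\in\Delta$ whose total loss is at most $L^*$. If $R,Z,\mu,a$ are fixed, $L^*/\ln N\to\infty$, and $N/\sqrt{L^*}\to\infty$, then $V$ can be chosen so that*
$$B(V)=(1+o(1))\,R\sqrt{\frac{aL^*}2\ln\frac N{\sqrt{L^*}}}.$$

*Proof.* We show by induction on $t$ that $\sum_{t'\le t}\|g_{t'}\|_\infty^2\le V$. Suppose this holds for $t-1$. As in Corollary 7(a), Theorem 5 shows that the master's loss in the first $t-1$ trials is at most $L^*+B(V)$. Hence
$$\sum_{t'\le t}z_{t'}^2\le aL^*+aB(V)+Z^2,$$
and (18) completes the induction. Theorem 5, applied to the whole sequence, now gives the regret bound.

In the stated limit, $B(V)=o(L^*)$ for $V$ of order $L^*$. So (18) is satisfied by some $V=(1+o(1))aR^2L^*/4$. ∎

For the entropic loss with outcomes in $[0,1]$ and the logistic transfer function, $f_t'(v)=\phi(v)-y_t$. We may take $Z=1$, $\mu=\phi'(R)$, and, by Pinsker's inequality, $a=1/2$. In the limit above, the leading term $R\sqrt{(L^*/4)\ln N}$ of [4, Eq. (22)] becomes
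$$R\sqrt{(L^*/4)\ln(N/\sqrt{L^*})}.$$
For the loss $(y-v)^2$ with outcomes in a fixed bounded interval, $a=4$. The leading term $R\sqrt{2L^*\ln N}$ of [12] is then reduced in the same way.

The Hellinger loss with the logistic transfer function is not covered. For $y=0$ its second derivative is $\phi\sqrt{1-\phi}\,(1-3\phi/2)$, so it is not convex, contrary to [4, Lemma 11].

## 5. EXTENSIONS

Theorem 5 concerns only the vectors $g_t$. It therefore applies to any losses $F_t$ on the simplex satisfying
$$F_t(u)\ge F_t(p_t)+g_t\cdot(u-p_t)+\frac\beta2\big(g_t\cdot(u-p_t)\big)^2.$$
By [11], exp-concave losses with bounded gradients satisfy this for a suitable $\beta$.

Signed weights with $\|w\|_1\le U$ and inputs with $\|x_t\|_\infty\le X$ reduce to the simplex, by using the $2N$ inputs $\pm Ux_{t,i}$ as in [12]. These lie in an interval of length $R=2UX$, and only this length enters Theorems 5 and 6. For the square loss with outcomes bounded by $Y$ and $UX=O(Y)$, Corollary 7(a) gives the orders of magnitude of [9] without a grid.

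We close with the limitations of these results. A trial of NEG requires one linear system and two convex programs in $N$ variables, and ANEG runs $O(\ln T)$ copies of NEG. We have assumed that the programs are solved exactly, and the cost is well above the $O(N)$ of EG. Our lower-order terms are not optimized, so (1) may be numerically smaller for moderate $N$ and $T$. When $\nu$ stays bounded away from $0$ and $\infty$, we determine the minimax regret only within a constant factor. Finally, we do not improve the Gradient Descent bound in [4, Theorem 3].

## APPENDIX A: PROOF OF LEMMA 3

Assume inductively that $Q_{t-1}\succeq0$. Let $W$ be the matrix $Q_{t-1}^{1/2}$ with the row $\sqrt\beta\,g_t^\top$ appended, and let $e$ be the last unit vector of $\mathbb R^{N+1}$. Then $A_t=W^\top W$ and $\sqrt\beta\,g_t=W^\top e$.

Put $P=WK_tW^\top\succeq0$ and $e'=(I+P)^{-1}e$. Since $\det(I+A_tK_t)=\det(I+P)>0$, step 2 is well defined. The identity $(I+A_tK_t)W^\top=W^\top(I+P)$ gives
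$$\sqrt\beta\,\rho_t=W^\top e',\qquad\ell_t=e^\top P(I+P)^{-1}e\in[0,1).$$
As $\|e'\|_2\le1$, we get
$$Q_t=W^\top\big(I-(1-\gamma)e'e'^\top\big)W\succeq0.$$

The $i$th diagonal entry of $Q_t$ is $\beta\sum_{t'\le t}\big(g_{t',i}^2-(1-\gamma)\rho_{t',i}^2\big)$. Its nonnegativity gives the first inequality in (5). The same formula shows that the diagonal entries of $Q_t$ and $A_t$ are at most $\beta V$. So every column of $W$ has norm at most $\sqrt{\beta V}$. Furthermore,
$$\|e-e'\|_2^2=e^\top P^2(I+P)^{-2}e\le\ell_t.$$
The second inequality in (5) follows from $\sqrt\beta\,(g_t-\rho_t)=W^\top(e-e')$ and the Cauchy–Schwarz inequality.

For any vector $w$,
$$\det\big(I+K_tW^\top(I-ww^\top)W\big)=\det(I+P)\,\big(1-w^\top P(I+P)^{-1}w\big).$$
Apply this with $w=e$ and with $w=\sqrt{1-\gamma}\,e'$. Since $e'^\top P(I+P)^{-1}e'=e^\top P(I+P)^{-3}e\le\ell_t$, we find
$$\ln\frac{\det(I+K_tQ_t)}{\det(I+K_tQ_{t-1})}\ge\ln\frac{1-(1-\gamma)\ell_t}{1-\ell_t}\ge\gamma\ell_t.$$
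The matrices $K_t$ are nondecreasing, and $\det(I+KQ)=\det(I+Q^{1/2}KQ^{1/2})$ is nondecreasing in $K$. Summing over $t$ gives
$$\gamma\sum_t\ell_t\le\ln\det(I+K_TQ_T).$$
Hadamard's inequality, applied to $I+K_T^{1/2}Q_TK_T^{1/2}$, now yields (6). ∎

## APPENDIX B: PROOF OF LEMMA 8

In each case we bound the expectation of (15) from below under a random environment.

*Proof of (17).* Let all the $a_{t,i}$, and auxiliary variables $\sigma_t$, be independent fair signs. After seeing $v_t$, the environment tosses a fresh coin. It sets $\varepsilon_t=-\operatorname{sgn}v_t$ with probability $b|v_t|$, and $\varepsilon_t=\sigma_t$ otherwise.

Let $k=\lceil b\sqrt T\rceil\le2b\sqrt T$, so that $km\le N$. Form $k$ disjoint groups of $m$ coordinates. In each group select the coordinate maximizing $\sum_t\sigma_ta_{t,i}$, breaking ties by index. Let $u$ be uniform on the selected coordinates, and put $w_t=u\cdot a_t$.

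Condition on all the $a$'s and $\sigma$'s and on the earlier coins. This fixes $w_t$ and $v_t$, and $\varepsilon_t$ has conditional mean $(1-b|v_t|)\sigma_t-bv_t$. Unconditionally, $\sigma_t$ is independent of $v_t$. The expectation of the $t$th term of (15) is therefore
$$\mathbb E\Big[(1-b|v_t|)\sigma_tw_t+\frac b2(v_t^2-w_t^2)\Big]\ge\mathbb E\big[\sigma_tw_t-bw_t^2\big].$$
The variable $\sigma_tw_t$ is an average of $k$ independent signs. By symmetry in $t$, each has mean $\theta$. So the right-hand side is at least $\theta-b(\theta^2+1/k)$. Sum over $t$ and use $bT/k\le\sqrt T$.

*Proof of (16).* We use the van Trees inequality [10]. Suppose a scalar parameter has a continuously differentiable prior density on an interval, vanishing at the endpoints, with Fisher information $I_0$. Suppose the data come from a smooth model whose Fisher information, averaged over the prior, is $I_1$. Then every estimator has mean squared error at least $1/(I_0+I_1)$.

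Draw $u_1,\dots,u_{N-1}$ independently with density $2N\sin^2(\pi Nr)$ on $[0,1/N]$. This density has $I_0=4\pi^2N^2$. Let $u_N=1-\sum_{i<N}u_i$. Take $a_{t,N}=0$, and let the other $a_{t,i}$ be independent fair signs.

Put $e_t=u\cdot a_t-v_t$, so that $|be_t|\le1/2$. Draw $\varepsilon_t$ with conditional mean $be_t$. The expected regret is then
$$\frac{Z^2Y}{2\mu},\qquad\text{where }Y=b^2\sum_t\mathbb E\,e_t^2.$$

As $a_t$ is independent of $u$ and of the past,
$$\mathbb E\,e_t^2\ge\sum_{i<N}\mathbb E\operatorname{Var}(u_i\mid\text{first }t-1\text{ trials}).$$
Fix $i<N$. Revealing the other $u_j$, $j<N$, can only reduce the $i$th term. Given these and the past, the Fisher information about $u_i$ in trial $t$ is the conditional mean of
$$\frac{b^2}{1-b^2e_t^2}\le b^2\Big(1+\frac{e_t^2}{12}\Big).$$
By the van Trees inequality, each of the $N-1$ terms is at least $1/\big(40N^2+Y/12+b^2(t-1)\big)$. Summing over $t$ and comparing with an integral gives
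$$Y\ge(N-1)\ln\Big(1+\frac{N^2\nu^{-2}}{40N^2+Y/12}\Big).$$
If $Y\ge N\ln(1+\nu^{-2})$, then (16) is immediate. Otherwise the denominator is at most $N^2\big(40+\ln(1+\nu^{-2})\big)$, and (16) follows again. ∎
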